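# Local Nonlinear Balanced Truncation of Quadratic Systems from a Dimension-Independent Number of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear balanced truncation ranks the states of a control system by a past and a future energy function. Taylor-series algorithms first expand these functions in all $n$ state variables, which requires tensors with $n^d$ entries and a minimal linearization. We show that neither requirement is intrinsic. We treat quadratic systems, with open-loop or $\mathcal H_\infty$ ($\gamma>1$) energies, that satisfy parabolic stabilizability and detectability bounds with a constant $M$. The linearization need not be minimal, but it must have a gap $\delta$ after its $r$th singular value. We construct an analytic reduced model of order $r$ that inherits both energy functions exactly. It is defined on a ball of radius $c(M)\delta$, and this order in $\delta$ is optimal. Where the classical theory applies, the model is a balanced truncation in the classical sense. Its Taylor coefficients up to any fixed degree can be computed to accuracy $\varepsilon$ from $O(\log^3(1/\varepsilon))$ input-output experiments, each accurate to a fixed power of $\varepsilon$. Unstable plants are run under a stabilizing feedback. No constant depends on $n$. The bounds hold uniformly for finite element models of the Burgers equation and, in the closed-loop case with enough inputs and outputs, of the Kuramoto–Sivashinsky equation.

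## 1. Introduction

Control design for a semi-discretized partial differential equation (PDE) usually starts from a reduced-order model (ROM). For linear systems, balanced truncation [1] and its closed-loop variants [2, 3] are standard tools. Three facts make them usable at large scale. The square-root method needs no minimal realization [4]. The ROM has a limit for infinite-dimensional systems [5]. It is also determined by input-output data, so it can be computed without the system matrices [6, 7].

The nonlinear theory is due to Scherpen [8, 9]. It replaces the Gramians by solutions of Hamilton–Jacobi–Bellman (HJB) equations. Fujimoto and Scherpen [10, 11] tied these solutions to the singular values of the nonlinear Hankel operator and obtained the balanced form now in use. Taylor-series computations began in [12, 13].

Kramer, Gugercin, Borggaard and Balicki [14] made the energy functions computable for about a thousand states. Their degree-$d$ coefficient has $n^d$ entries and costs $O(n^{d+1})$ operations. The balancing transformation and an explicit ROM followed in [15, 16, 17]. This route passes through full-dimensional tensors, and the balanced form assumes a minimal linearization with distinct singular values. Minimality is a real restriction: it fails for the Burgers PDE studied in [14] (Section 4.2).

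Other methods lower the cost by changing the target. In [18], the higher-degree terms of a value function are computed on a subspace. Empirical Gramians [19], kernel methods [20] and the non-intrusive method of [21] work from simulations, but they do not aim to reproduce the HJB energy functions. To our knowledge, nonlinear balanced truncation itself has had no algorithm whose work is a dimension-independent number of simulations.

This paper makes three contributions. All assume the uniform bounds of Assumption 1 and a singular value gap $\delta$.

1. We construct a ROM that inherits both energy functions, without assuming minimality (Theorem 3). It is analytic on a ball of radius proportional to $\delta$ and independent of $n$. This order cannot be improved (Proposition 8).
2. If the linearization is minimal with distinct singular values, this ROM is a balanced truncation in the sense of [11] (Theorem 4).
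3. The ROM can be evaluated to accuracy $\varepsilon$ from $O(\log^3(1/\varepsilon))$ experiments of accuracy $\varepsilon^7$ (Theorem 6). It converges under mesh refinement whenever the measured responses do and the gap persists (Corollary 7).

The results are local and cover quadratic systems with $\gamma\ge1$. We do not prove a bound on the output error of the ROM.

The construction extends the singular vector equation of [10, 11] from curves to $r$-dimensional manifolds. It uses a secant factorization, a device familiar from the Morse lemma and from [8]. The equation is solved in the manner of Stewart's perturbation theory for singular subspaces [22].

Section 2 fixes the setting. Section 3 constructs the ROM and analyzes the algorithm. Section 4 treats examples, and Section 5 concludes.

## 2. Energy functions and input-output responses

### 2.1. Energy functions and balanced truncation

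Consider

$$\dot x=f(x)+\mathbf Bu,\qquad f(x)=\mathbf Ax+\mathbf F(x\otimes x),\qquad y=\mathbf Cx,\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $\mathbf F(a\otimes b)=\mathbf F(b\otimes a)$. Let $\eta=1-\gamma^{-2}\in[0,1]$. The past and future energies are

$$\mathcal E^-(x_0)=\inf_u\frac12\int_{-\infty}^0\big(|u|^2+\eta|y|^2\big)dt,\qquad \mathcal E^+(x_0)=\inf_u\frac12\int_0^\infty\Big(|y|^2+\frac{|u|^2}{\eta}\Big)dt.\tag{2}$$

The trajectories satisfy $x(0)=x_0$ and tend to zero at the infinite end of the interval. For $\eta=0$ the future input is zero, and (2) gives the controllability and observability energies.

Where they are smooth, the energies solve $\mathsf H^\pm(x,\nabla\mathcal E^\pm)=0$, with

$$\mathsf H^-(x,\lambda)=\lambda^\top f+\tfrac12|\mathbf B^\top\lambda|^2-\tfrac\eta2|\mathbf Cx|^2,\qquad \mathsf H^+(x,\lambda)=\lambda^\top f-\tfrac\eta2|\mathbf B^\top\lambda|^2+\tfrac12|\mathbf Cx|^2.\tag{3}$$

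Let $X_\infty$ and $Y_\infty$ be the stabilizing solutions of the control and filter Riccati equations. For any control-affine system, smooth solutions of the corresponding HJB equations with leading terms $\frac12x^\top Y_\infty^{-1}x$ and $\frac12x^\top X_\infty x$ are its local energy functions [8, 9].

The singular values $\sigma_1\ge\sigma_2\ge\cdots$ are the square roots of the eigenvalues of $Y_\infty X_\infty$. If the linearization is minimal and the $\sigma_i$ are distinct, there are local coordinates $\xi$ in which [11]

$$\mathcal E^-=\tfrac12|\xi|^2,\qquad \mathcal E^+=\tfrac12\sum_{i=1}^n\xi_i^2\,\sigma_i(\xi_i)^2.\tag{4}$$

A *balanced truncation* keeps the first $r$ state equations and sets $\xi_{r+1}=\dots=\xi_n=0$. The coordinates in (4) are not unique in general [13, 16].

### 2.2. Uniform bounds

**Assumption 1.** There are a constant $M\ge2$ and matrices $\mathbf K,\mathbf L$ such that $\mathbf B,\mathbf C,\mathbf K,\mathbf L$ have norm at most $M$, and each of

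$$\mathbf A_K=\mathbf A-\sqrt\eta\,\mathbf{BK},\qquad \mathbf A_L=\mathbf A-\sqrt\eta\,\mathbf{LC}$$

satisfies, for complex $t\neq0$ with $|\arg t|\le1/M$,

$$\|e^{t\mathbf A_\bullet}\|\le Me^{-|t|/M},\qquad |e^{t\mathbf A_\bullet}\mathbf F(a\otimes b)|\le M|t|^{-1+1/M}e^{-|t|/M}|a||b|.\tag{5}$$

If $\eta=0$, we take $\mathbf K=\mathbf L=0$.

Every stabilizable and detectable system satisfies this for some $M$ when $\eta>0$, and every system with Hurwitz $\mathbf A$ does when $\eta=0$. The assumption does not bound $\|\mathbf A\|$ or $\|\mathbf F\|$, so one $M$ can serve all meshes of a parabolic PDE. Assumption 1 is in force throughout. Until Section 3.5, the positive constants $c,C$ depend only on $M$.

### 2.3. Past and future responses

Starting from rest, drive (1) with a test signal $w\in\mathcal U=L^2(\mathbb R;\mathbb R^m)$ through

$$u=w-\sqrt\eta\,\mathbf Kx\quad(t<0),\qquad u=\sqrt\eta\,(w-\mathbf Kx)\quad(t>0).$$

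Write $w=w_-+w_+\in\mathcal U_-\oplus\mathcal U_+$ for its past and future parts. The *responses* are

$$\mathcal G_-(w)=(w-\sqrt\eta\,\mathbf Kx,\ \sqrt\eta\,y)\big|_{t<0},\qquad \mathcal G_+(w)=(w-\mathbf Kx,\ y)\big|_{t>0}.$$

They can be read off from $w$, $u$ and $y$. The costs in (2) are $\frac12\|\mathcal G_\pm(w)\|^2$, where $\|\cdot\|$ is the $L^2$ norm. For $\eta=0$ the future cost is attained at $w_+=0$.

An *experiment of accuracy $\tau$* applies a real signal $w$ and returns $\mathcal G_\pm(w)$ with an arbitrary $L^2$ error of size at most $\tau$.

Let $\mathcal C(w_-)=x(0)$, and let $\mathcal O(x_0,w_+)$ be the future response from the state $x_0$. Then $\mathcal G_+(w)=\mathcal O(\mathcal C(w_-),w_+)$. Set $G_\pm=D\mathcal G_\pm(0)$, and let $G_{+-},G_{++}$ be the restrictions of $G_+$ to $\mathcal U_-,\mathcal U_+$. Transposes refer to the $L^2$ pairing, extended bilinearly to complex signals.

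**Lemma 1.** On complex balls of radius $c$ about the origin, the following hold.

(a) The trajectory $x(w)\in L^2\cap L^\infty$ and the maps $\mathcal G_\pm,\mathcal C,\mathcal O$ are holomorphic and bounded by $C$.

(b) We have $\|x(w)\|_{H^1}\le C\|w\|$. For $\psi\in L^2$, the past part of $Dx(w)^\top\psi$ has $H^1$ norm at most $C\|\psi\|$.

(c) The operators $G_-|_{\mathcal U_-}$ and $G_{++}$ are bounded below by $c$. If a trajectory admissible in (2) has cost at most $s^2$ and $|x_0|\le s\le c$, then it comes from a test signal of norm at most $Cs$.

*Proof.* Put $k_B(t)=e^{t\mathbf A_K}\mathbf B$ and $k_F(t)=e^{t\mathbf A_K}\mathbf F$ for $t>0$. Let $\chi=1$ for $t<0$ and $\chi=\sqrt\eta$ for $t>0$. Then

$$x=k_B*(\chi w)+k_F*(x\otimes x).\tag{6}$$

By (5) and Young's inequality, the right side is a contraction on a small ball of $L^2\cap L^\infty$. Its iterates are holomorphic in $w$. The same argument works on $t>0$ with the added term $e^{t\mathbf A_K}x_0$. This proves (a).

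Rotating the ray of integration in the Laplace transform of $e^{t\mathbf A_K}$ gives $\|(is-\mathbf A_K)^{-1}\|\le C/(1+|s|)$. By Plancherel's theorem, convolution with $k_B$ and its transpose map $L^2$ to $H^1$. Difference quotients in (6) give the first claim in (b). The second follows by transposing

$$Dx(w)=\big(I-2k_F*(x\otimes\cdot)\big)^{-1}k_B*(\chi\,\cdot).$$

For (c), write the system as

$$\dot x=\mathbf A_Lx+\mathbf F(x\otimes x)+\mathbf Bu+\sqrt\eta\,\mathbf Ly.$$

The last two terms have $L^2$ norm at most $Cs$. The running maximum $a(t)$ of $|x|$ is continuous, starts at a value at most $s$, and satisfies $a\le Cs+Ca^2$. Hence $a\le2Cs$. Iterating the variation-of-constants inequality now gives $\|x\|\le C's$, which bounds $w$. For $\mathbf F=0$, the same estimate gives the two lower bounds. ∎

By (c), for small $x_0$ the energy $\mathcal E^+(x_0)$ is the minimum of $\frac12\|\mathcal O(x_0,\cdot)\|^2$ over a small ball, on which this function is strictly convex. So $\mathcal E^+$ is analytic there, and $\nabla\mathcal E^+=D_x\mathcal O^\top\mathcal O$ at the minimizer. In contrast, $\mathcal E^-$ may be infinite at points arbitrarily close to the origin.

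## 3. Computing balanced models from responses

### 3.1. A nonlinear singular subspace equation

Let $N_-=G_-^\top G_-$, and let $\Pi$ be the orthogonal projector onto the range of $G_{++}$. The operator

$$H=(I-\Pi)G_{+-}$$

maps a past signal to the optimal future response of the linearization. Give $\mathcal U_-$ the norm $\|G_-w_-\|$. Linear-quadratic theory gives

$$H^\top H=D\mathcal C(0)^\top X_\infty D\mathcal C(0),\qquad Y_\infty=D\mathcal C(0)N_-^{-1}D\mathcal C(0)^\top,$$

so the singular values of $H$ are the $\sigma_i$. From now on we assume

$$\sigma_r-\sigma_{r+1}\ge\delta>0.\tag{7}$$

Let the columns of $V:\mathbb R^r\to\mathcal U$ be an orthonormal basis of the leading right singular subspace, each extended by its optimal future signal. Let $U$ be the matching left basis. Then

$$G_+V=US,\qquad G_+^\top U=N_-VS,\qquad V^\top N_-V=U^\top U=I,$$

where $S$ is symmetric with eigenvalues $\sigma_1,\dots,\sigma_r$. Another choice of $V$ only changes the reduced coordinates below by an orthogonal matrix.

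Define the secant operators and a nonlinear version of $N_-$ by

$$\bar{\mathcal G}_\pm(w)=\int_0^1D\mathcal G_\pm(sw)\,ds,\qquad N(w)=D\mathcal G_-(w)^\top\bar{\mathcal G}_-(w).$$

Thus $\bar{\mathcal G}_\pm(w)w=\mathcal G_\pm(w)$. Given a reduced state $z$, we seek operators $E,Y$ with $r$ columns and $r\times r$ matrices $\Lambda_1,\Lambda_2$ such that

$$\bar{\mathcal G}_+(Ez)\,E=Y\Lambda_1,\qquad D\mathcal G_+(Ez)^\top Y=N(Ez)\,E\Lambda_2,\tag{8}$$

normalized by $V^\top N_-E=U^\top Y=I$. Pairing a secant with a transposed derivative is what will place both energy gradients in one $r$-dimensional test space.

### 3.2. Solvability

Write

$$X=(\Delta E,\Delta Y,\Delta_1,\Delta_2)=(E-V,\ Y-U,\ \Lambda_1-S,\ \Lambda_2-S),$$

subject to $V^\top N_-\Delta E=U^\top\Delta Y=0$, and use the norm

$$\|X\|_\delta=\max\{\|\Delta E\|,\ \|\Delta Y\|,\ \|\Delta_1\|/\delta,\ \|\Delta_2\|/\delta\}.$$

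Let $\mathcal F(X,z)$ be the residual of (8). Its derivative in $X$ at $(0,0)$ is

$$\mathcal LX=\big(G_+\Delta E-\Delta Y S-U\Delta_1,\ \ G_+^\top\Delta Y-N_-\Delta E\,S-N_-V\Delta_2\big).$$

**Lemma 2.** The operator $\mathcal L$ is invertible, and $\|\mathcal L^{-1}\|\le C/\delta$. There are $c_0,c_1>0$, depending only on $M$, such that for complex $|z|<c_0\delta$ the map

$$X\mapsto X-\mathcal L^{-1}\mathcal F(X,z)$$

is a contraction of the ball $\|X\|_\delta\le c_1$ with factor $1/2$. Its fixed point is holomorphic in $z$, is real for real $z$, and satisfies $\|X(z)\|_\delta\le C|z|/\delta$.

*Proof.* Split $\mathcal U$ into three parts: the range of $V$, the remaining past singular subspace with its optimal continuations, and $\mathcal U_+$. By Lemma 1(c), a change of variables with condition number at most $C$, together with an orthogonal splitting of the response space, gives

$$G_+=\operatorname{diag}(S,H_2,I),\qquad N_-=\operatorname{diag}(I,I,0),\qquad \|H_2\|=\sigma_{r+1}.$$

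The normalization says that the first blocks of $\Delta E$ and $\Delta Y$ vanish. The equation $\mathcal LX=(a,b)$ becomes

$$\Delta_1=-a_1,\qquad \Delta_2=-b_1,\qquad Y_3=b_3,\qquad E_3=a_3+b_3S,$$

$$Y_2=(H_2E_2-a_2)S^{-1},\qquad E_2=(H_2^\top Y_2-b_2)S^{-1}.$$

The last pair is a contraction with factor $\sigma_{r+1}/\sigma_r$. Its solution is bounded by $\max(\|a_2\|,\|b_2\|)/\delta$. Since $\delta\le\sigma_1\le C$, the bound on $\mathcal L^{-1}$ follows.

Next,

$$\mathcal F(X,z)=\mathcal LX-(\Delta Y\Delta_1,\ N_-\Delta E\Delta_2)+\mathcal R(X,z).\tag{9}$$

Lemma 1(a) and Cauchy's estimates give $\|\mathcal R\|+\|D_X\mathcal R\|\le C|z|$ for $\|X\|_\delta\le1$. The middle term is quadratic, of size at most $C\delta\|X\|_\delta^2$. So the derivative of the iteration map has norm at most $C(\|X\|_\delta+|z|/\delta)$, and its value at $X=0$ has norm at most $C|z|/\delta$. Choose $c_1$ small and then $c_0$ small. ∎

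### 3.3. The reduced model

For the solution of (8), put $w=Ez$ and

$$T(z)=\mathcal C(w_-),\qquad W(z)=D_x\mathcal O(T,w_+)^\top Y\Lambda_2^{-1},\qquad \Gamma(z)=W^\top DT,\qquad \omega=N(w)E.$$

Here $W$ is an $n\times r$ matrix, and $\omega$ is an $m\times r$ matrix function of $t<0$. The ROM is

$$\dot z=f_r(z)+g_r(z)u:=\Gamma^{-1}W^\top\big(f(T(z))+\mathbf Bu\big),\qquad y_r=h_r(z):=\mathbf CT(z).\tag{10}$$

**Theorem 3.** Let Assumption 1 and (7) hold, and let $\rho=c\delta$ with $c=c(M)$ sufficiently small.

(i) The maps $T,f_r,g_r,h_r$ are holomorphic on $|z|<3\rho$. There $|T(z)|\le C|z|$, and $f_r,g_r,h_r$ are bounded by $C/\delta$. Their degree-$d$ Taylor polynomials have error at most $C\delta^{-1}2^{-d}$ on $|z|\le\rho$.

(ii) For real $|z|<3\rho$,

$$e^\pm(z):=\mathcal E^\pm(T(z))=\tfrac12\|\mathcal G_\pm(w)\|^2,$$

and $e^\pm$ solve the HJB equations of (10). The linearization of (10) is the linear balanced truncation, and near $z=0$ the functions $e^\pm$ are the energy functions of (10).

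(iii) If $\nabla e^+(z)=\mu\nabla e^-(z)$, then $w$ solves the singular vector equation of the full system,

$$D\mathcal G_+(w)^\top\mathcal G_+(w)=\mu\,D\mathcal G_-(w)^\top\mathcal G_-(w).$$

(iv) The ROM is determined by the responses $\mathcal G_\pm$ alone. With $x=x(w)$, it reads

$$\Big(\int_{-\infty}^0\omega^\top D_zw\,dt\Big)\dot z=-\int_{-\infty}^0\dot\omega^\top w\,dt+\omega(0)^\top\big(u+\sqrt\eta\,\mathbf Kx(0)\big),\qquad y_r=\mathbf Cx(0).\tag{11}$$

*Proof.* The range of $N(w)$ lies in $\mathcal U_-$. The future and past parts of the second equation in (8) are therefore

$$D_{w_+}\mathcal O^\top Y=0,\qquad D\mathcal C(w_-)^\top W=\omega.\tag{12}$$

Multiplying the first equation in (8), and the definition of $\omega$, by $z$ gives

$$\mathcal G_+(w)=Y\Lambda_1z,\qquad D\mathcal G_-(w)^\top\mathcal G_-(w)=\omega z.\tag{13}$$

*Parts (i) and (iv).* By (12), $\Gamma=\omega^\top D_zw$. Lemma 2 and Cauchy's estimate give $D_zw=V+O(|z|/\delta)$ and $\omega=N_-V+O(|z|/\delta)$. Hence $\Gamma=I+O(|z|/\delta)$ is invertible. Also $\|\Lambda_2^{-1}\|\le2/\sigma_r$, so Lemma 1 gives

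$$\|W\|+\|\omega\|_{H^1}\le C/\delta.\tag{14}$$

Let $f_K(x)=\mathbf A_Kx+\mathbf F(x\otimes x)$. On $t<0$, solve $-\dot P=Df_K(x)^\top P$ with $P(0)=W$. Then (12) says that $\omega=\mathbf B^\top P$, and

$$\frac d{dt}\big(P^\top f_K(x)\big)=P^\top Df_K(x)\mathbf Bw=-\dot\omega^\top w.$$

Both $x$ and $P$ tend to zero at $-\infty$. Thus $W^\top f_K(T)=-\int\dot\omega^\top w$ and $W^\top\mathbf B=\omega(0)^\top$, which proves (11). The values $\mathbf Kx(0)$ and $\mathbf Cx(0)$ are read from $w$ and $\mathcal G_+(w)$. Formula (11) and the bound (14) give (i).

*Part (ii).* By (12) and (13), $D_{w_+}\mathcal O^\top\mathcal O=0$. So $w_+$ is the optimal future signal from $T(z)$, and

$$\lambda^+:=\nabla\mathcal E^+(T(z))=W\Lambda_2\Lambda_1z,\qquad \mathsf H^+(T,\lambda^+)=0.$$

Put $\lambda^-=Wz$. By (12) and (13), $w_-$ is a critical point of

$$v\mapsto\tfrac12\|\mathcal G_-(v)\|^2-(\lambda^-)^\top\mathcal C(v).\tag{15}$$

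By (14), $|\lambda^-|\le C|z|/\delta$ is small. Lemma 1 then shows that (15) is strictly convex on a ball whose radius depends only on $M$. Hence $w_-$ has the least cost among signals in that ball that reach $T(z)$. By Lemma 1(c), any cheaper trajectory would come from that ball. This proves the formula for $e^-$, with no use of controllability.

Let $\lambda(t)$ be the adjoint trajectory for (15), with $\lambda(0)=\lambda^-$. Stationarity means $u=\mathbf B^\top\lambda$, so $(x,\lambda)$ solves Hamilton's equations for $\mathsf H^-$. It tends to zero at $-\infty$, because $x$ does and $\mathbf A_K$ is Hurwitz. Conservation of the Hamiltonian gives $\mathsf H^-(T,\lambda^-)=0$.

Both multipliers have the form $\lambda^\pm=Wa^\pm$, with $a^-=z$ and $a^+=\Lambda_2\Lambda_1z$. The chain rule gives $De^\pm=(\lambda^\pm)^\top DT=(a^\pm)^\top\Gamma$. Therefore

$$De^\pm f_r=(\lambda^\pm)^\top f(T),\qquad De^\pm g_r=(\lambda^\pm)^\top\mathbf B.$$

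The identities $\mathsf H^\pm(T,\lambda^\pm)=0$ are thus the HJB equations of (10).

At $z=0$ we have

$$X_\infty DT=WS^2,\qquad Y_\infty W=DT,\qquad W^\top DT=I.$$

These relations define linear balanced truncation, also for a non-minimal realization [4]. Truncation at a gap gives a minimal linear system. For $\eta=0$ this is [23]. For $\eta>0$ it follows from [2, 24], applied to the plant with output $\sqrt\eta\,y$. The Hessians $I$ and $S^2$ of $e^-$ and $e^+$ are positive definite, so by minimality they correspond to the stabilizing reduced Riccati solutions. The criterion in Section 2.1 completes (ii).

*Part (iii).* The hypothesis says $\Lambda_2\Lambda_1z=\mu z$. By (8) and (13), $D\mathcal G_+^\top\mathcal G_+=\omega\Lambda_2\Lambda_1z=\mu\,\omega z=\mu D\mathcal G_-^\top\mathcal G_-$. ∎

### 3.4. Agreement with the classical construction

The next proof uses Moser's deformation method [25]. An analytic normal form for pairs of Morse functions was obtained by Thom [26]. The additional point here is to reach the normal form without changing the truncated model.

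**Theorem 4.** In the setting of Theorem 3, suppose that the linearization is minimal and $\sigma_1>\dots>\sigma_n$. Then there are analytic coordinates satisfying (4) whose truncation is (10), up to an analytic change of $z$. The neighborhood on which these full coordinates exist may depend on $n$.

*Proof.* Take $S$ diagonal. Both energies are now analytic near zero [27]. The minimizing property of (15) gives $\nabla\mathcal E^-(T(z))=Wz$.

Let $T_2$ hold the last $n-r$ columns of the linear transformation to the form (4). Introduce coordinates $\xi=(z,\zeta)$ by

$$x=T(z)+(I-DT\,\Gamma^{-1}W^\top)T_2\zeta.$$

Truncation in these coordinates gives (10). Since both energy gradients lie in the range of $W$,

$$\mathcal E^\pm=e^\pm(z)+O(|\zeta|^2).$$

Call a change of coordinates *admissible* if it has the form $(z+O(|\zeta|^2),\,O(|\zeta|))$ and its derivative at zero is the identity. Such a change preserves this expansion and the truncated model.

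Assume for now that $e^\pm$ already have the form (4) on $\mathbb R^r$. We reach (4) on $\mathbb R^n$ by three admissible changes. Write $\mathsf e_j$ for the coordinate vectors.

*Step 1: straighten the singular curves.* For $j>r$, substitute $\xi=s(\mathsf e_j+v)$, with $v\perp\mathsf e_j$, into $\nabla\mathcal E^+=\mu\nabla\mathcal E^-$ and divide by $s$. Because the $\sigma_i$ are distinct, the implicit function theorem gives an analytic curve of solutions $\gamma_j(s)=s\mathsf e_j+O(s^2)$. Reparametrize it so that $\mathcal E^-(\gamma_j(s))=s^2/2$.

The map $(z,0)+\sum_{j>r}\gamma_j(\xi_j)$ is admissible. After this change, the two gradients are parallel on every coordinate axis, and $\mathcal E^-=|\xi|^2/2$ on the axes.

Let $\mathfrak z$ be the ideal of analytic germs generated by the components of $\zeta$. Let $\mathfrak j$ be generated by the products $\xi_i\xi_j$ with $i<j$ and $j>r$. It consists of the germs that vanish on $\{\zeta=0\}$ and on all axes. Inspection of monomials shows:

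> A germ in $\mathfrak z^2$ that is $O(|\xi|^3)$ and vanishes on the axes belongs to $\mathfrak z\mathfrak j$.

*Step 2: normalize $\mathcal E^-$.* The difference $a=\mathcal E^--|\xi|^2/2$ lies in $\mathfrak z\mathfrak j$. Put $\Phi_t=|\xi|^2/2+ta$ for $0\le t\le1$. The derivatives $\partial_j\Phi_t$, $j>r$, generate $\mathfrak z$, because they are obtained from $\zeta$ by a matrix equal to the identity at the origin. Hence

$$a=-\sum_{j>r}v_j^t\,\partial_j\Phi_t,\qquad v_j^t\in\mathfrak j.$$

The flow of $\sum v_j^t\partial_j$ is admissible and fixes the axes. Its time-one map pulls $\mathcal E^-$ back to $|\xi|^2/2$.

*Step 3: normalize $\mathcal E^+$.* Let $\Psi_0=\sum_i\mathcal E^+(\xi_i\mathsf e_i)$. Then $b=\mathcal E^+-\Psi_0$ lies in $\mathfrak z\mathfrak j$. Put $\Psi_t=\Psi_0+tb$ and $R_{ij}=\xi_i\partial_j-\xi_j\partial_i$.

For $i<j$ and $j>r$, the germ $R_{ij}\Psi_t$ vanishes on the axes and on $\{\zeta=0\}$, and

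$$R_{ij}\Psi_t=(\sigma_j^2-\sigma_i^2)\xi_i\xi_j+O(|\xi|^3).$$

These germs therefore generate $\mathfrak j$, and $b=-\sum c_{ij}^tR_{ij}\Psi_t$ with $c_{ij}^t\in\mathfrak z$. The flow of $\sum c_{ij}^tR_{ij}$ is admissible and preserves $|\xi|^2$. Its time-one map pulls $\mathcal E^+$ back to $\Psi_0$, which is (4).

Finally, the three steps also work when there are no $z$ variables. Applying them first to $e^\pm$ on $\mathbb R^r$ gives the change of $z$ that was assumed. ∎

### 3.5. Complete algorithm

From here on, constants may depend on $M,\delta,r,m$, but never on $n$. The constant in $\rho=c\delta$ still depends only on $M$.

Let $\mathcal U_q$ consist of the signals that are polynomials of degree less than $q$ on each interval

$$\pm[2^j,2^{j+1}],\qquad -q\le j\le\log_2q,$$

and vanish elsewhere. This is the usual geometric mesh of $hp$ approximation. The space has dimension $O(mq^2)$ and does not depend on the plant. Let $\{\phi_j\}$ be an orthonormal basis of past and future signals in $\mathcal U_q$, and let $P_q$ be the orthogonal projector onto $\mathcal U_q$.

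**Algorithm 1** (evaluating the ROM at $z$). The inputs are $r,q,\tau,z$. Set $h=(q\sqrt\tau)^{2/3}$.

1. Measure $\hat G_\pm\phi_j\approx\mathcal G_\pm(\sqrt\tau\phi_j)/\sqrt\tau$, setting $\hat G_-=0$ on future signals. From $\hat G_\pm$, form $(\hat V,\hat U,\hat S)$ and $\hat{\mathcal L}$ on $\mathcal U_q$, as in Sections 3.1 and 3.2.
2. Start from $(E,Y,\Lambda_1,\Lambda_2)=(\hat V,\hat U,\hat S,\hat S)$ and repeat $q$ times:
   - With $w=Ez$, measure every $D\mathcal G_\pm(w)\phi_j$ by a difference quotient with step $\sqrt\tau$.
   - Measure $\bar{\mathcal G}_\pm(w)E$ by such quotients and $q$-point Gauss quadrature.
   - Form the residual of (8), with its second equation projected by $P_q$, and subtract $\hat{\mathcal L}^{-1}$ times this residual.
3. Measure $\mathcal G_+(w)$ and $\omega\approx P_qN(w)E$ in the same way. Repeat Step 2 at the points $z+h\mathsf e_i$ to approximate $D_zw$.
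4. Evaluate (11). Replace $\dot\omega$ by a backward difference with step $h$, and replace values at $t=0$ by averages over adjacent intervals of length $h$.

Apart from the experiments, the algorithm only takes linear combinations and inner products of signals. The dimension $n$ enters solely through the price of one simulation.

### 3.6. Accuracy and number of experiments

**Lemma 5.** For $|z|\le2\rho$, the columns of $E(z)$ and $\omega(z)$ are within $Ce^{-cq}$ of $\mathcal U_q$. The same holds for $N_-^{-1}H^\top\psi$ with $\|\psi\|\le1$, and for the optimal linear continuation of any past signal of norm at most one.

*Proof.* Fix a small $\varphi\le1/(4M)$. Let $\mathcal A$ be the space of signals $v$ for which $v(t)$ and $v(-t)$, $t>0$, extend holomorphically to $|\arg t|<\varphi$, with norm

$$\sup_{|\theta|<\varphi,\ \pm}\big\|e^{\varphi s}v(\pm se^{i\theta})\big\|_{L^2\cap L^\infty(s>0)}.$$

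Each dyadic interval has a Bernstein ellipse of fixed shape inside this sector. The omitted ranges, contained in $|t|<2^{-q}$ and $|t|>q$, contribute exponentially little. Hence

$$\|(I-P_q)v\|\le Ce^{-cq}\|v\|_{\mathcal A}.\tag{16}$$

*The responses preserve $\mathcal A$.* Convolution with $k=k_B$ or $k=k_F$ splits into three operators between half-lines:

$$t\int_0^1k(t(1-s))v(ts)\,ds,\qquad t\int_1^\infty k(t(s-1))v(-ts)\,ds,\qquad \int_0^\infty k(t+s)v(-s)\,ds.$$

Each is holomorphic in $t$. The first two are convolutions along rays, so they are bounded on $\mathcal A$ by (5) and Young's inequality. The third is at most $Ce^{-|t|/(2M)}\|v\|_\infty$. For $k=k_B$, it obeys the same bound with $\|v\|_{L^2}$.

Transposition reverses time and preserves these estimates. Thus (6) is also a contraction in $\mathcal A$. It follows that $\mathcal G_\pm(w)$ and the operators $D\mathcal G_\pm(w)^\top$ are bounded and holomorphic on a small ball of $\mathcal A$. Moreover, $G_{+-}$ and $G_{+-}^\top$ map $L^2$ boundedly into $\mathcal A$.

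*The linear inverses preserve $\mathcal A$.* Let $N$ denote either $N_-$ on $\mathcal U_-$ or $N_+=G_{++}^\top G_{++}$ on $\mathcal U_+$. Then $N-I$ is a finite sum of products of half-line convolutions with bounded kernels. Since $cI\le N\le CI$, the operator $I-\alpha N$ is a strict contraction on $L^2$ for some $\alpha>0$.

On a ray with the weight $e^{\varphi s}$, each kernel $k(s)$ becomes $e^{i\theta}k(se^{i\theta})e^{\pm\varphi s}$. By Cauchy's estimate, this differs from $k$ by $O(\varphi)$ in $L^1$. For small $\varphi$, the series $v=\alpha\sum_j(I-\alpha N)^jg$ therefore converges in weighted $L^2$, uniformly over the rays, whenever $g\in\mathcal A$. Its sum is holomorphic, and $v=g-(N-I)v$ gives the $L^\infty$ bound. Hence $N^{-1}$ is bounded on $\mathcal A$.

The optimal continuation of $w_-$ is $-N_+^{-1}G_{++}^\top G_{+-}w_-$, and $H^\top=G_{+-}^\top(I-\Pi)$. With (16), this proves the last two claims. It also shows that $V$ and $U$ are bounded in $\mathcal A$.

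*The solution of (8).* Let $\mathcal LX=(a,b)$ with $a,b\in\mathcal A$. Lemma 2 bounds $X$ in $L^2$, and the equations give successively

$$N_-\Delta E_-S=G_{+-}^\top\Delta Y-N_-V\Delta_2-b_-,$$

$$N_+\Delta E_+=G_{++}^\top(a-G_{+-}\Delta E_-)+b_+S,\qquad \Delta Y S=G_+\Delta E-U\Delta_1-a.$$

So $\mathcal L^{-1}$ is bounded on $\mathcal A$. The contraction of Lemma 2 then runs in $\mathcal A$ on a smaller ball $|z|\le\rho_1$, with $\rho_1$ independent of $n$. By uniqueness it yields the same solution.

The function $(I-P_q)(E,\omega)$ is thus $O(e^{-cq})$ for $|z|\le\rho_1$. It is holomorphic and bounded for $|z|<3\rho$. Hadamard's three-circles theorem on each complex line gives the claim for $|z|\le2\rho$, with a smaller $c$. ∎

**Theorem 6.** Let Assumption 1 and (7) hold. There are $\varepsilon_0,C_1,C_2>0$, depending only on $M,\delta,r,m$, with the following property. For $\varepsilon<\varepsilon_0$, take

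$$\tau=\varepsilon^7,\qquad q=\lceil C_1\log(1/\varepsilon)\rceil.$$

For every real $|z|\le\rho$, Algorithm 1 returns $f_r(z),g_r(z),h_r(z)$ with error at most $\varepsilon$. It uses at most $C_2\log^3(1/\varepsilon)$ experiments of accuracy $\tau$, with test signals supported in $[-2q,2q]$. The basis $V$ to which the result refers depends only on the plant and on the outcome of Step 1.

*Proof.* Each of the $O(q)$ iterations uses $O(q^2)$ experiments, which gives the count.

Put $\varepsilon_1=q\sqrt\tau$, and choose $C_1$ so that every term of the form $e^{-cq}$ is at most $\sqrt\tau$. Each difference quotient of a response has error $O(\sqrt\tau)$. With $O(q^2)$ basis vectors, the measured derivatives have error $O(\varepsilon_1)$ in operator norm. The integrand defining $\bar{\mathcal G}_\pm$ is bounded and holomorphic for $|s|<2$, so the quadrature error is $O(e^{-cq})$.

*The linear data.* Let $\Pi_q$ project onto $G_{++}(\mathcal U_q\cap\mathcal U_+)$. Let $\tilde P_q$ project $\mathcal U_-$ onto $\mathcal U_q\cap\mathcal U_-$, orthogonally for the inner product defined by $N_-$. The last two claims of Lemma 5 give

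$$\|(\Pi-\Pi_q)G_{+-}\|+\|H-H\tilde P_q\|\le Ce^{-cq}.$$

The operator decomposed in Step 1 is therefore an $O(\varepsilon_1)$ perturbation of $H$, and so is its inner product. By singular subspace perturbation theory [22], its gap is at least $\delta/2$. For a suitable basis $V$, the triple $(\hat V,\hat U,\hat S)$ is within $O(\varepsilon_1)$ of $(V,U,S)$.

*The iteration.* Measure $X$ from the computed triple. The exact projected residual on $\mathcal U_q$ has the form (9), with the computed linear data and with $|z|$ replaced by $|z|+\varepsilon_1$ in the bound for $\mathcal R$. The lower bounds of Lemma 1(c) pass to subspaces and survive the perturbation. The proof of Lemma 2 therefore shows that the iteration is a contraction for $|z|\le2\rho$, provided $c(M)$ was chosen small enough.

Take the exact solution of (8), project $E$ onto $\mathcal U_q$, and correct the two normalizations. By Lemma 5, these changes are $O(\varepsilon_1)$, so the resulting point has residual $O(\varepsilon_1)$. It is thus within $O(\varepsilon_1)$ of the discrete fixed point. Measurement errors add $O(\varepsilon_1)$ per step and sum geometrically. After $q$ steps, $w$, $\omega$ and $\mathcal G_+(w)$ are known to $O(\varepsilon_1)$ in $L^2$.

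*Formula (11).* The functions $\omega$ and $x$ are bounded in $H^1$. So is $w_-$: by Lemma 1(b), the second identity in (13) says that $w_-$ equals $\omega z$ plus terms bounded in $H^1$.

Each average at $t=0$ therefore has error $O(h^{1/2}+\varepsilon_1h^{-1/2})$. The approximation of $D_zw$ has error $O(h+\varepsilon_1/h)$. For the remaining term,

$$\int_{-\infty}^0\frac{\omega(t)^\top-\omega(t-h)^\top}{h}\,w(t)\,dt=\int_{-\infty}^0\dot\omega^\top\bar w\,dt,\qquad \bar w(t)=\frac1h\int_t^{\min(t+h,0)}w.$$

Since $\|\bar w-w_-\|\le Ch^{1/2}$, its error is $O(h^{1/2}+\varepsilon_1/h)$. With $h=\varepsilon_1^{2/3}$, the total error is

$$O(\varepsilon_1^{1/3})=O(q^{1/3}\varepsilon^{7/6}),$$

which is at most $\varepsilon$ for $\varepsilon<\varepsilon_0$. ∎

**Corollary 7.** Under the hypotheses of Theorem 6, the following hold.

(a) For fixed $d$ and small $\varepsilon$, all Taylor coefficients of the ROM up to degree $d$ can be computed to accuracy $\varepsilon$ from at most $C_d\log^3(1/\varepsilon)$ experiments of accuracy $\varepsilon^{C_d}$. The constant $C_d$ depends only on $d,M,\delta,r,m$.

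(b) Consider a sequence of systems with common $m,p,\eta,M,r,\delta$. Suppose that their responses converge in $L^2$ for every real test signal in the ball of Lemma 1. Then their ROMs converge uniformly on the real ball $|z|\le\rho$, after orthogonal changes of $z$.

*Proof.* For (a), interpolate at the points $s\alpha$, where $\alpha\in\mathbb N_0^r$ and $|\alpha|_1\le d$, using values of accuracy $s^{d+1}$. By Theorem 3(i), the coefficients have error $O(s)$. Take $s$ to be a small multiple of $\varepsilon$.

For (b), run the algorithm on a finite $\varepsilon$-net of the ball, with one common Step 1. Answer each experiment with the limiting response. There are finitely many experiments, so for all sufficiently late systems these answers have accuracy $\tau$. In suitable bases, all those ROMs are within $\varepsilon$ of the same output on the net. They are uniformly Lipschitz by Theorem 3(i). The sequence is therefore Cauchy modulo the compact group of orthogonal matrices. ∎

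## 4. Examples

The first example shows that the radius in Theorem 3 has the right order. The other two verify Assumption 1 for the PDEs considered in [14]. For these we use coordinates that are orthonormal in $L^2(0,1)$, and $\nu$ denotes the physical parameter.

### 4.1. An ODE system ($n=2$)

Take $\eta=0$, $0<\kappa\le1$, and

$$\dot x_1=-x_1+\sqrt2\,u_1,\qquad \dot x_2=-x_2+x_1^2+\sqrt2\,u_2,\qquad y=\sqrt2\,\big(\sqrt{1+\kappa}\,x_1,\ x_2\big).$$

Assumption 1 holds with a fixed $M$, and the gap is $\delta=\sqrt{1+\kappa}-1$. Along any balanced truncation of order one, including (10), the two energy gradients are parallel.

**Proposition 8.** Fix $C_0$. Let $T_\kappa$ be holomorphic on $|z|<\rho_\kappa$, with $T_\kappa'(0)=\mathsf e_1$ and $|T_\kappa(z)|\le C_0|z|$. Suppose that $\nabla\mathcal E^+$ and $\nabla\mathcal E^-$ are parallel at $T_\kappa(z)$ for small real $z$. Then $\rho_\kappa=O(\delta)$ as $\kappa\to0$.

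*Proof.* Direct integration and (3) give

$$\mathcal E^+=\tfrac{1+\kappa}2x_1^2+\tfrac12x_2^2+\tfrac13x_1^2x_2+\tfrac1{12}x_1^4,\qquad \mathcal E^-=\tfrac12(x_1^2+x_2^2)-\tfrac13x_1^2x_2+O(|x|^4).$$

The analytic function $\mathcal E^-$ does not depend on $\kappa$. Locally uniformly in $\xi\in\mathbb C^2$,

$$\kappa^{-3}\det(\nabla\mathcal E^+,\nabla\mathcal E^-)(\kappa\xi)\ \longrightarrow\ \xi_1\xi_2+\tfrac43\xi_1\xi_2^2-\tfrac23\xi_1^3.$$

Suppose that $\rho_\kappa/\kappa\to\infty$ along a sequence. A subsequence of the maps $T_\kappa(\kappa s)/\kappa$ converges to an entire map of linear growth. By Liouville's theorem, this map is $s\mapsto(s,0)$. By the identity theorem, it must lie in the zero set of the limiting polynomial. But that polynomial equals $-\frac23s^3$ on this line. ∎

### 4.2. Burgers equation

Consider

$$v_t=\nu v_{xx}-\tfrac12(v^2)_x+\sum_{j=1}^m b_ju_j$$

with Dirichlet conditions. The $b_j$ are indicator functions of equal subintervals, and the outputs are integrals over equal subintervals. With linear finite elements on a uniform mesh, $\mathbf A=-\nu\mathbf D$, where $\mathbf D\succeq\pi^2I$ is the discrete negative Laplacian.

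For a finite element function $\psi$, solve $-\phi''=\mathbf D\psi$ with Dirichlet conditions. Then $\psi$ is the nodal interpolant of $\phi$. The interpolation and inverse inequalities give $\|\phi'\|\le C|\mathbf D^{1/2}\psi|$, and so

$$\|\psi'\|_\infty^2\le\|\phi'\|_\infty^2\le C|\mathbf D^{1/2}\psi|\,|\mathbf D\psi|.$$

Since $\psi^\top\mathbf F(a\otimes b)=\frac12\int ab\,\psi'$, the spectral theorem gives (5) with the singularity $|t|^{-3/4}$. Assumption 1 therefore holds for all meshes and all $\eta\in[0,1]$, with $\mathbf K=\mathbf L=0$. Theorems 3 and 6 apply uniformly at every order $r$ for which the gap stays bounded below.

In [14], $m=p=4$. The eigenfunction $\sin(8\pi x)$ has zero integral on each quarter of the interval. The linearized PDE is therefore neither controllable nor observable, and the minimality hypothesis behind (4) is lost in the limit. Theorems 3 and 6 do not use that hypothesis.

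### 4.3. Kuramoto–Sivashinsky equation

Consider

$$v_t=-\nu v_{xx}-\nu^2v_{xxxx}-\nu(v^2)_x+\sum_{j=1}^m b_ju_j$$

with periodic conditions, the same kind of inputs and outputs, and Hermite cubic elements. Let $Q_m$ average over the $m$ subintervals. The Poincaré–Wirtinger inequality and $\|v_x\|^2\le\|v\|\|v_{xx}\|$ give

$$\|v_x\|^2\le(m\pi)^2\|Q_mv\|^2+(m\pi)^{-2}\|v_{xx}\|^2.$$

If $\nu m^2\pi^2>1$, the symmetric matrix $\alpha\mathbf{BB}^\top-\mathbf A$ is therefore coercive in the $H^2$ norm, for a mesh-independent $\alpha$. The same holds for $\alpha\mathbf C^\top\mathbf C-\mathbf A$ if $\nu p^2\pi^2>1$.

Fix $\eta>0$, and take $\mathbf K=\alpha\mathbf B^\top/\sqrt\eta$ and $\mathbf L=\alpha\mathbf C^\top/\sqrt\eta$. Since $\|\psi'\|_\infty\le C\|\psi\|_{H^2}$, the spectral theorem gives (5) with the singularity $|t|^{-1/2}$, uniformly in the mesh. When $m=p$, the feedback used in the experiments is an output feedback.

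For the value $\nu=13.0291^{-2}$ of [14], this covers $m,p\ge5$. It does not cover the choice $p=2$ made there, for which the unstable mode $\cos(2\pi x)$ of the PDE is unobserved.

## 5. Conclusions and future directions

Under uniform parabolic bounds and a singular value gap, a local nonlinear balanced truncation of a quadratic system can be computed without expanding the energy functions in the full state space. The ROM solves a singular subspace equation for the input-output responses. It needs no minimality, inherits both energies, and has an analytic domain of the optimal order in the gap. The number of experiments is independent of the state dimension and polylogarithmic in the accuracy.

We have not tested the algorithm numerically, and we have not optimized its constants or the required measurement accuracy $\varepsilon^7$. When the matrices are available, tangent and adjoint solves could replace the difference quotients. The case $\gamma<1$ and state-dependent input maps remain to be treated.
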